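# Round Complexity of Bayesian Network Policy Gradient with Publicly Observed Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

People who decide one after another can reach joint outcomes that none of them would attempt alone. Bayesian network policies bring this effect to cooperative multi-agent reinforcement learning, but their optimality guarantee for general games makes the $N$ agents act in $N$ consecutive rounds. We study how many rounds can be saved when agents act in batches and each batch sees all earlier actions. The setting is one-state games with binary actions, exact gradients and uniform initialization. When the reward is a monotone benefit of size at most $H$ minus unit-order individual costs, we prove that each round lets natural policy gradient multiply the expected benefit by only $O(H+N)$. This holds for any number of iterations, even if the batches are learned. In a symmetric game where every agent has bounded influence, the required number of rounds is $\Theta(N/\ln N)$, and we find the leading constant for generic parameters. Below this threshold, the log-barrier objective of every fixed batching has a poor local maximum at every regularization weight. Public observation is essential: for a range of these games, two rounds suffice if each second-round agent ignores a constant number of first-round agents and the first round is trained last.

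## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) trains a team on a shared reward, often for systems in which many agents must act within one short control cycle. Product policies meet this deadline because all agents decide at once. However, they can miss outcomes that need a joint effort. Consider robots facing a load that moves only if most of them lift. A robot exploring alone experiences just the cost of lifting, so all of them learn to stand still. If the robots commit in turn, the last learns to finish a nearly complete effort, its predecessor learns to rely on it, and so on back to the first. A Bayesian network (BN) over actions makes this possible, at the price of latency. The natural compromise is to commit in batches, and we ask how few batches preserve the benefit.

BN policy gradient was introduced in [1]. The work in [2] studies its rates under log-barrier regularization, with a Nash guarantee for general networks and an optimality guarantee for the fully-correlated network. Related optimality results for natural and proximal updates are also fully sequential [3, 4]. Sparser networks suffice when the value function decomposes over a suitable coordination graph [5]. The trade-off between network depth and performance has been measured experimentally [6], but we know of no theory for it. In economics, sequential moves are known to select efficient outcomes [7], dynamic coordination games can have equilibria with delay proportional to $N$ [8], and few members of a large group can be pivotal [9]. These ideas guide our analysis, although they do not say what gradient dynamics select. Bounds on reward queries [10] and on sampling a given distribution in parallel [11] concern different resources.

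This paper gives matching bounds on the number of rounds, for one-state games with binary actions, exact gradients and uniform initialization.

- **Each round has bounded amplification.** For monotone benefits with additive costs, $D$ publicly observed rounds raise the expected benefit under natural policy gradient by at most a $D$-th power of $O(H+N)$ (Theorem 1). Theorem 2 gives counterparts for the objective and dynamics of [2].
- **The bound is tight.** It gives the order of the round complexity of every stag hunt with generic costs and a large enough prize (Theorem 3). It gives the leading constant in a generic symmetric game with bounded influence (Theorem 4). The upper bounds train the agents from last to first.
- **Observing less can help.** For a range of the symmetric games, deleting $O(N)$ edges from a two-round network lets it succeed under a suitable training order (Theorem 5).

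Our hard symmetric game is fixed before the batches are chosen, so randomizing or learning the order of the agents does not avoid it.

## 2 Preliminaries

**Cooperative game.** We use cooperative Markov games with one state, discount factor $\gamma=0$, and agents $i\in\{1,\dots,N\}$, where $N\ge2$. A joint action is $a\in\{0,1\}^N$, and $|a|=\sum_i a^i$. The team reward is $r(a)$, and a joint policy $\pi$ has value $V_\pi=\mathbb E_\pi[r]$. We write $\mathrm{Unif}$ for the uniform joint policy.

**Definition 1** (Optimality gap)**.** $\text{optimality-gap}(\pi):=\max_a r(a)-V_\pi$.

**Definition 2** (Effort game)**.** An *effort game* has reward
$$r(a)=g(a)-\textstyle\sum_i c_i a^i,$$
where $c_i\in[1,2]$ and the *benefit* $g:\{0,1\}^N\to[0,H]$ is nondecreasing in every coordinate. We single out two families.

- A *stag hunt* has $g=H\cdot\mathbf 1_{\mathcal T}$ for a nonempty upward-closed set $\mathcal T$. We write $\delta=|\mathcal T|/2^N$.
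- The *quorum game* has $c_i=1$ and $g(a)=G\max\{|a|-\lceil\alpha N\rceil,0\}$, for constants $\alpha\in(\frac12,1)$ and $G>\frac1{1-\alpha}$.

In the quorum game the agents are interchangeable, and none can change the reward by more than $G$. The all-zero action has reward $0$. For large $N$ the all-one action is optimal, with reward $(G(1-\alpha)-1)N-O(1)$. Define
$$I(\alpha):=\alpha\ln(2\alpha)+(1-\alpha)\ln(2(1-\alpha)).$$
By the Chernoff bound, uniform play reaches the quorum with probability at most $e^{-NI(\alpha)}$.

## 3 Bayesian Network Joint Policy with $D$ Rounds

A BN policy [1, 2] is specified by a directed acyclic graph on the agents. Agent $i$ observes a *context* $h$, consisting of the actions of its parents $\mathcal P^i$. Under the tabular softmax parameterization,
$$\pi^i(1\mid h)=\sigma(y^i(h)),\qquad y^i(h):=\theta^i_{h,1}-\theta^i_{h,0},\qquad \sigma(y):=\frac1{1+e^{-y}}.\tag{1}$$
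We call the pair $(i,h)$ a *row*.

**Definition 3** ($D$-round schedule)**.** A *fixed $D$-round schedule* partitions the agents into $D$ ordered batches. The parents of an agent are all agents in earlier batches.

An *adaptive $D$-round schedule* chooses each batch during play. At every possible history, it draws a possibly empty batch of agents who have not yet acted, together with a public message from a finite set. The last batch contains all remaining agents. The context of a batch is the whole history of batches, messages and earlier actions. Its members act independently given this context, according to (1).

Fixed schedules are special adaptive schedules. A single batch gives the product policy, and $N$ singleton batches give the fully-correlated policy of [2]. Adaptive schedules also cover random and context-aware batching.

## 4 Learning dynamics

### 4.1 Natural policy gradient and log-barrier policy gradient

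Both dynamics below start from $\theta_0=0$, so that $\pi_0=\mathrm{Unif}$.

Fix an entropy weight $\tau\in[0,1]$. The *regularized return* is $r(a)+\tau\sum_j\mathrm{Ent}(\pi^j(\cdot\mid h^j))$, where $h^j$ is the context in which agent $j$ acts. Let $\Delta^i_k(h)$ be its expectation under $\pi_k$ given $h$ and $a^i=1$, minus its expectation given $h$ and $a^i=0$. Natural policy gradient, in its standard closed form [12], updates every row by
$$y^i_{k+1}(h)=(1-\eta^i_k\tau)\,y^i_k(h)+\eta^i_k\,\Delta^i_k(h).\tag{2}$$
The stepsizes $\eta^i_k\ge0$ may depend on the agent and the iteration, subject to $\eta^i_k\tau\le1$. The case $\tau=0$ is the unregularized method. Under a schedule, $\Delta^i_k(h)$ is computed by continuing play from $h$, and all rows are updated whether or not they are reached.

For a fixed schedule, the objective and dynamics of [2] are, up to an additive constant,
$$L_\lambda(\theta)=V_{\pi_\theta}+\lambda\sum_i 2^{-|\mathcal P^i|-1}\sum_{h,a^i}\ln\pi^i(a^i\mid h),\qquad \theta_{k+1}=\theta_k+\eta\nabla L_\lambda(\theta_k).\tag{3}$$

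The next lemma is a one-state version of the optimality guarantee in [2]. It serves as our benchmark.

**Lemma 1** (With $N$ rounds, stationary points are near-optimal, proof in Appendix A.1)**.** For the fully-correlated policy, any reward and any $\lambda>0$, every stationary point of $L_\lambda$ has optimality-gap at most $\lambda$.

### 4.2 Limits of $D$ publicly observed rounds

**Theorem 1** (Amplification bound for natural policy gradient, proof in Appendix A.2)**.** Run dynamics (2) on an effort game under adaptive $D$-round schedules, which may change arbitrarily between iterations. Then for every $k$,
$$\mathbb E_{\pi_k}[g]\le(8H+24N)^D\;\mathbb E_{\mathrm{Unif}}[g].$$

The bound does not depend on $k$, so longer training does not help. The proof rests on a dichotomy. If a batch is unlikely to unlock the benefit, its members follow their costs and never raise their effort above the uniform level. Otherwise the benefit is already likely enough that the batch can increase it by only a factor $O(H+N)$. The proof must also control how an agent's action changes the costs paid by later agents.

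The log barrier faces the same obstruction.

**Theorem 2** (Amplification bounds with log-barrier regularization, proof in Appendix A.3)**.** Consider a fixed $D$-round schedule and any $\lambda>0$.

(a) For every reward $r:\{0,1\}^N\to[0,H]$ and every stepsize $0<\eta\le2/\lambda$, all iterates of (3) satisfy
$$V_{\pi_k}\le(2+16NH/\lambda)^D\;V_{\mathrm{Unif}}.$$

(b) For every effort game and every $\zeta\in(0,\frac12)$, the objective $L_\lambda$ has a local maximum $\pi$ with
$$\mathbb E_\pi[g]\le(1+H/\zeta)^D(1+2\zeta)^N\;\mathbb E_{\mathrm{Unif}}[g].$$

Part (a) needs no structure in the reward and covers the stepsizes of [2]. For $r(a)=\max\{|a|-\alpha N,0\}$ and $\lambda\ge N^{-O(1)}$, it shows that reaching even value $1$ requires $D=\Omega(N/\ln N)$. Part (b) shows that in effort games, decreasing $\lambda$ does not restore Lemma 1.

### 4.3 Matching upper bounds

For a stag hunt, let $D^*$ be the least $D$ for which some adaptive $D$-round schedules, entropy weight and stepsizes make an iterate of (2) play in $\mathcal T$ with probability at least $\frac12$. With fewer rounds, every iterate has optimality-gap at least $H/2-2N$.

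**Theorem 3** (Round complexity of stag hunts, proof in Appendix A.4)**.** Consider a stag hunt in which $H>5N^2$ and $H,c_1,\dots,c_N$ are linearly independent over the rationals. Then
$$\frac{\ln(1/(2\delta))}{\ln(8H+24N)}\;\le\;D^*\;\le\;2+\frac{\ln(1/\delta)}{\ln(H/(5N^2))}.$$
In particular, if $H\ge5N^3$, then $D^*=\Theta\big(1+\ln(1/\delta)/\ln H\big)$ with absolute constants.

In this regime the order of $D^*$ depends on $\mathcal T$ only through its size. The schedule behind the upper bound depends on $\mathcal T$. For the quorum game, equal batches are enough and the constants match.

**Theorem 4** (Sharp threshold under bounded influence, proof in Appendix A.5)**.** Fix $\alpha$, $G$ and $\epsilon\in(0,1)$. The following hold in the quorum game for all large $N$.

(a) Suppose $D\le(1-\epsilon)\,I(\alpha)N/\ln N$. Under any adaptive $D$-round schedules, every iterate of (2) has value at most $e^{-\Omega(N)}$, and hence optimality-gap $\Omega(N)$. For every fixed $D$-round schedule and every $\lambda>0$, the same is true of some local maximum of $L_\lambda$.

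(b) Suppose $(1+\epsilon)\,I(\alpha)N/\ln N\le D\le N$ and $G$ is irrational. Take any fixed $D$-round schedule with batches of size at most $\lceil N/D\rceil$. Run (2) with $\tau=0$, updating each batch once with stepsize $\eta$, from last to first. The optimality-gap after these $D$ iterations tends to $0$ as $\eta\to\infty$.

Thus batching saves a factor of $(1+o(1))\ln N/I(\alpha)$ over fully sequential play, and no more. Irrationality here, like linear independence in Theorem 3, serves only to exclude exact ties. Training from last to first follows policy search by dynamic programming [13].

### 4.4 Two rounds without public observation

A fixed schedule contains every edge compatible with its batches. One might expect that deleting edges can only hurt. In fact it can remove the obstruction.

**Theorem 5** (Deleting edges makes two rounds sufficient, proof in Appendix A.6)**.** For every $\alpha\in(\frac12,\frac34)$ there is an integer $s$ with the following property. Fix $G\ge2^{s+2}$, and let $N$ be even and large. Start from the fixed two-round schedule with equal batches. One can delete $s$ incoming edges of each second-round agent so that dynamics (2) reach optimality-gap $o(1)$ in the quorum game within $N$ iterations. The run uses $\tau=1/N$ and stepsizes in $\{0,N\}$, and it trains the first round last.

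By Theorem 4(a), restoring the deleted edges makes every run of (2) fail. Without them, an agent is unsure whether its peers have seen slightly more effort than it has, and willingness to act spreads from rare contexts to typical ones. This is the contagion mechanism of the electronic mail game and of global games [14, 15]. Here it arises from the network and uniform exploration, with no external signal.

## 5 Limitations

The analysis assumes exact gradients and uniform initialization. The lower bounds require publicly observed rounds, and Theorem 5 shows that Theorem 4(a) does not extend to all shallow networks. They concern the network being trained, since a deterministic policy can afterwards be executed in one round. Theorem 2(b) exhibits a poor local maximum but does not show that dynamics (3) converge to it. The upper bounds use large, agent-dependent stepsizes. We leave open whether shallow networks with partial observation can solve all games with bounded influence.

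## A Proofs of Lemma 1 and Theorems 1–5

A context in round $t$ has *height* $d=D-t+1$, and a complete history has height $0$. For a context $h$, let $S(h)$ be the batch acting at $h$, and let $h'$ be the random context that follows it.

### A.1 Proof of Lemma 1

For the fully-correlated policy, $\theta\mapsto\pi_\theta$ is a submersion onto the strictly positive joint distributions, and
$$L_\lambda=\textstyle\sum_a\pi(a)r(a)+\lambda2^{-N}\sum_a\ln\pi(a).$$
At a stationary point, $r(a)+\lambda2^{-N}/\pi(a)$ is therefore independent of $a$. Averaging under $\pi$ shows that it equals $V_\pi+\lambda$. Hence $r(a)\le V_\pi+\lambda$ for all $a$. □

### A.2 Proof of Theorem 1

Let $B=8H+24N$. Let $m(h)$ be the mean of $g$ when the actions recorded in $h$ are fixed and all other actions are uniform.

*Step 1: a reference trajectory.* Define $Y^i_0=0$ and $Y^i_{k+1}=(1-\eta^i_k\tau)Y^i_k+\eta^i_k$. By induction, $Y^i_k\ge0$ and $\tau Y^i_k\le1$. Let
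$$u_i(y)=-c_i\sigma(y)+\tau\,\mathrm{Ent}(\sigma(y)),$$
where $\mathrm{Ent}$ is the binary entropy. Then $u_i'(y)=-\sigma'(y)(c_i+\tau y)$. We claim that for $0\le\xi\le\frac12$ and $Y=Y^i_k$,
$$|y+c_iY|\le\xi Y\quad\Longrightarrow\quad y\le0\ \text{ and }\ |u_i(y)-u_i(-c_iY)|\le\xi.\tag{4}$$
Throughout this interval of $y$ we have $y\le-c_iY/2$ and $|c_i+\tau y|\le c_i$. Since $\sigma'(y)\le e^y$, the mean value theorem bounds the difference by $\xi\,c_iYe^{-c_iY/2}\le\xi$.

*Step 2: deviation from the reference.* Define
$$W_k(h)=\mathbb E_{\pi_k}\Big[g(a)+\sum_j\big(u_j(y^j_k(h^j))-u_j(-c_jY^j_k)\big)\ \Big|\ h\Big],$$
where $j$ ranges over the agents whose actions are not recorded in $h$. Each $u_j$ takes values in $[-2,1]$, so $|W_k(h)|\le H+3N=B/8$.

The set of agents acting after $S(h)$ is determined by $h$. Their reference terms therefore cancel when two actions of $i\in S(h)$ are compared, and
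$$\Delta^i_k(h)=-c_i+\mathbb E[W_k(h')\mid h,a^i=1]-\mathbb E[W_k(h')\mid h,a^i=0].\tag{5}$$

The quantity $m(h')$ is nonnegative, is nondecreasing in the actions of $S(h)$, and does not depend on the schedule's choices. Hence, whenever all rows at $h$ have $y\le0$,
$$\mathbb E[m(h')\mid h]\le m(h),\qquad \mathbb E[m(h')\mid h,a^i]\le2m(h).\tag{6}$$

*Step 3: induction on the height.* We show that for all $k$ and all $h$ of height $d$,
$$|W_k(h)|\le B^dm(h),\qquad \mathbb E_{\pi_k}[g\mid h]\le B^dm(h).\tag{7}$$
At height $0$, all these quantities equal $g$. For $d\ge1$, put $\xi=4B^{d-1}m(h)$.

If $\xi>\frac12$, then $B^dm(h)>B/8$, and (7) holds trivially.

Suppose $\xi\le\frac12$. We show by induction on $k$ that $|y^i_k(h)+c_iY^i_k|\le\xi Y^i_k$ for all $i\in S(h)$. This holds at $k=0$. If it holds at $k$, then (4) allows us to use (6). Combining (5), (6) and (7) at height $d-1$ gives $|\Delta^i_k(h)+c_i|\le\xi$. The coefficients in (2) are nonnegative, so the bound holds at $k+1$.

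Now (4) and (6) give, for every $k$,
$$|W_k(h)|\le N\xi+B^{d-1}m(h)=(4N+1)B^{d-1}m(h)\le B^dm(h).$$
They also give $\mathbb E_{\pi_k}[g\mid h]\le B^{d-1}m(h)$. This proves (7).

Every first-round context has $m(h)=\mathbb E_{\mathrm{Unif}}[g]$. Averaging (7) over these contexts proves the theorem. □

### A.3 Proof of Theorem 2

Let $P(h)$ and $U(h)$ be the probabilities of reaching $h$ under the current policy and under $\mathrm{Unif}$.

**Part (a).** Let $B=2+16NH/\lambda$, $m(h)=\mathbb E_{\mathrm{Unif}}[r\mid h]$, and $V_k(h)=\mathbb E_{\pi_k}[r\mid h]$. With $\Delta$ computed at $\tau=0$, dynamics (3) act on a row as
$$y\leftarrow y-\eta\lambda U(h)\tanh(y/2)+2\eta P(h)\sigma'(y)\Delta^i_k(h).\tag{8}$$
Call a context of height $d\ge1$ *quiet* if $16NB^{d-1}m(h)\le\lambda$ and all contexts preceding it are quiet. We show by induction on $k$ that all rows at quiet contexts have $|y|\le1/N$. This holds at $k=0$.

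Assume it holds at $k$. Each action at a quiet context then has probability at most $\frac12(1+\frac1{2N})$, and $(1+\frac1{2N})^N<2$. In particular $P(h)\le2U(h)$ at quiet contexts.

Consider a context $h$ of height $d$ whose predecessors are all quiet. We claim that
$$V_k(h)\le B^dm(h).\tag{9}$$
This is an equality at height $0$. If $d\ge1$ and $h$ is not quiet, then $B^dm(h)>B\lambda/(16N)\ge H$. If $h$ is quiet, induction on $d$ gives $V_k(h)\le2B^{d-1}m(h)\le B^dm(h)$.

At a quiet $h$, conditioning on $a^i$ costs one more factor of $2$. Both terms defining $\Delta^i_k(h)$ thus lie in $[0,4B^{d-1}m(h)]$, so
$$|\Delta^i_k(h)|\le\frac{\lambda}{4N}\le\lambda\tanh\frac1{2N}.$$
Since $\sigma'\le\frac14$, the last term of (8) has magnitude at most $\eta\lambda U(h)\tanh\frac1{2N}$. Since $\eta\lambda\le2$, the odd map $y\mapsto y-\eta\lambda U(h)\tanh(y/2)$ is nondecreasing. Hence (8) preserves $|y|\le1/N$, which completes the induction. Applying (9) to the first-round context proves (a).

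**Part (b).** Let $B=1+H/\zeta$. Put $\mu(h)=(1+2\zeta)^{n(h)}\,\mathbb E_{\mathrm{Unif}}[g\mid h]$, where $n(h)$ counts the agents whose actions are not recorded in $h$. Call a context of height $d\ge1$ *safe* if $B^{d-1}\mu(h)\le\zeta$. Let $\mathcal C$ be the set of policies with $\pi^i(1\mid h)\le\frac12+\zeta$ in all rows at safe contexts.

For $\pi\in\mathcal C$ and safe $h$, monotonicity of $g$ gives $\mathbb E_\pi[\mu(h')\mid h]\le\mu(h)$. At other contexts of height $d\ge1$ we have $B^d\mu(h)>H$. Induction on the height gives
$$\mathbb E_\pi[g\mid h]\le B^d\mu(h)\ \text{ for all }h,\qquad \mathbb E_\pi[g\mid h]\le B^{d-1}\mu(h)\le\zeta\ \text{ for safe }h.\tag{10}$$

The barrier tends to $-\infty$ when any action probability tends to $0$, so $L_\lambda$ has a maximizer $\pi^*$ over $\mathcal C$. It suffices to show that no constraint is active at $\pi^*$. Then $\pi^*$ is an unconstrained local maximum, and (10) gives the stated bound.

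Suppose $\pi^{*i}(1\mid h)=\frac12+\zeta$ at a safe $h$. Fix all rows outside the subtree rooted at $h$. Up to a constant,
$$L_\lambda=\Phi+P(h)\,\mathbb E[g\mid h].$$
Here $\Phi$ consists of the barrier terms of the subtree, minus $P(h)$ times the expected cost incurred in it given $h$.

*Reflecting* a row $(j,\tilde h)$ means replacing its probability $p$ by $1-p$ and exchanging the labels $a^j=0$ and $a^j=1$ in all contexts after $\tilde h$. This preserves the barrier and the expected costs of all other agents. It therefore changes $\Phi$ by $P(\tilde h)c_j(2p-1)$.

Let $\pi^0$ maximize $\Phi$ over the rows of the subtree, without constraints. By reflection, all these rows have $p\le\frac12$, so $\pi^0\in\mathcal C$. Reflecting the row $(i,h)$ of $\pi^*$ shows that $\Phi(\pi^0)\ge\Phi(\pi^*)+2\zeta P(h)$. Together with $g\ge0$ and (10), this yields
$$L_\lambda(\pi^0)-L_\lambda(\pi^*)\ge2\zeta P(h)-\zeta P(h)>0,$$
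a contradiction. □

### A.4 Proof of Theorem 3

Theorem 1 gives $\Pr_{\pi_k}(\mathcal T)\le(8H+24N)^D\delta$, which is the lower bound.

For the upper bound, let $K=H/(5N^2)>1$ and $D=1+\lceil\ln(1/\delta)/\ln K\rceil$. Batches will be consecutive blocks of $1,\dots,N$.

*The schedule.* Let $M_j=\Pr_{\mathrm{Unif}}(\mathcal T\mid a^1,\dots,a^j)$. Consider a history in which $j_0$ agents have acted, $d+1\ge2$ rounds remain, and $M_{j_0}\ge K^{-d}$. We claim that some $j\ge j_0$ satisfies
$$\Pr\nolimits_{\mathrm{Unif}}\big(M_j\ge K^{-(d-1)}\mid a^1,\dots,a^{j_0}\big)\ge\frac1{2KN}.\tag{11}$$
If $M_{j_0}\ge K^{-(d-1)}$, take $j=j_0$. Otherwise, stop the martingale $M_j$ when it first reaches $K^{-(d-1)}$. Since $M_j\le2M_{j-1}$, its stopped value is at most $2K^{-(d-1)}$. If it never reaches this level, it ends at $0$. By optional stopping it reaches the level with probability at least $1/(2K)$. There are at most $N$ possible crossing times, so (11) follows.

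At such a history, let the next batch be $\{j_0+1,\dots,j\}$. At all other histories, let all remaining agents act.

*Training.* Take $\tau=0$. Update agents $N,N-1,\dots,1$ one at a time, once each, with stepsize $\eta$.

First consider the idealized process in which each update selects the action with the higher conditional value. All probabilities in this process are rational. Each $\Delta^i$ is thus a rational combination of $H,c_1,\dots,c_N$ with coefficient $-1$ on $c_i$, and so it is nonzero. By induction over the updates, the actual policies converge to the idealized ones as $\eta\to\infty$.

The final idealized policy is deterministic. Call a history *successful* if this policy leads from it into $\mathcal T$. We show that a history with $d+1$ rounds remaining and $M_{j_0}\ge K^{-d}$ is successful. For $d=0$ we have $M_{j_0}=1$, so this is immediate.

Let $d\ge1$. Just before the next batch is trained, its members are uniform and all later agents are trained. By (11) and the induction hypothesis, the conditional expected reward is at least
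$$\frac H{2KN}-2N=\frac N2>0.$$
Updating the members of the batch one at a time never lowers this value. The final deterministic outcome therefore has positive reward, and so it lies in $\mathcal T$.

The empty history has $M_0=\delta\ge K^{-(D-1)}$ and is thus successful. Taking $\eta$ large completes the proof. □

### A.5 Proof of Theorem 4

**Part (a).** We may take $H=GN$, and $\mathbb E_{\mathrm{Unif}}[g]\le GNe^{-NI(\alpha)}$. Take $\zeta=1/\ln N$ in Theorem 2(b). The multipliers in Theorem 1 and Theorem 2(b) are both at most
$$\exp\big((1+o(1))D\ln N+o(N)\big)\le\exp\big((1-\epsilon+o(1))I(\alpha)N\big).$$
Since $V_\pi\le\mathbb E_\pi[g]$, both claims follow.

**Part (b).** Discard empty batches. Write $b=\lceil\alpha N\rceil$ and $r(x)=G\max\{x-b,0\}-x$ for all integers $x$. Let $\rho_t$ be the number of agents acting after round $t$. As in Appendix A.4, it suffices to analyze the idealized greedy process and to check that it has no ties.

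*Threshold structure.* We claim that, once the rounds after $t$ are trained, there is an integer $b_t\in[b-\rho_t,b]$ with the following property. If the number of ones after round $t$ is at least $b_t$, all later agents play $1$. Otherwise they all play $0$. For the last round, take $b_D=b$.

Assume the claim for $t$, and let batch $t$ have size $n$. As a function of the count after round $t$, the final reward has increments $-1$ below $b_t-1$ and increments $G-1$ from $b_t$ on. The increment from $b_t-1$ to $b_t$ is
$$J_t=r(b_t+\rho_t)-r(b_t-1)=G(b_t+\rho_t-b)-\rho_t-1.$$
Let $Z\sim\mathrm{Bin}(n-1,\frac12)$. For a count $x$ before round $t$, put $j=b_t-1-x$. Each member of the untrained batch has advantage
$$\Delta(x)=-\Pr(Z<j)+J_t\Pr(Z=j)+(G-1)\Pr(Z>j).\tag{12}$$
This equals $-1-\rho_t\Pr(Z=j)$ plus a rational multiple of $G$, so it is nonzero. It is positive for $j<0$ and negative for $j\ge n$.

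For $0\le j<n$, log-concavity of the binomial distribution makes $\Pr(Z<j)/\Pr(Z=j)$ nondecreasing in $j$ and $\Pr(Z>j)/\Pr(Z=j)$ nonincreasing in $j$. So (12) changes sign exactly once. Thus there is $b_{t-1}\in[b_t-n,b_t]$ such that the batch plays all ones if $x\ge b_{t-1}$, and all zeros otherwise. In the first case $x+n\ge b_t$, and in the second $x<b_t$. This proves the claim for $t-1$.

*Speed of the threshold.* Choose $v\in(\alpha,1-1/G)$ with $I(v)<(1+\epsilon)I(\alpha)$. Every batch has size $n\le1+\frac{\ln N}{(1+\epsilon)I(\alpha)}$. With $\ell=\lceil vn\rceil\ge n/2$, the standard entropy bound on binomial coefficients gives
$$\Pr(Z=\ell-1)=\frac{2\ell}n\binom n\ell2^{-n}\ge\frac{e^{-nI(\ell/n)}}{n+1}\ge\frac{e^{-nI(v)-O(1)}}{n+1}\ge N^{-1+\kappa}\tag{13}$$
for a constant $\kappa>0$ and all large $N$.

Define the lag $E_t=v\rho_t-(b-b_t)$. Then $E_D=0$ and $E_{t-1}=E_t+vn-(b_t-b_{t-1})\le E_t+n$. Moreover,
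$$J_t=GE_t+(G(1-v)-1)\rho_t-1\ge GE_t-1.$$
If $E_t\ge N/\ln N$, then $J_t\ge N/\ln N$ because $G>2$. By (12) and (13), $\Delta(b_t-\ell)\ge N^\kappa/\ln N-1>0$. Hence $b_{t-1}\le b_t-\ell$, and so $E_{t-1}\le E_t$.

It follows that $E_0\le N/\ln N+O(\ln N)$, and
$$b_0=b-vN+E_0<0$$
for large $N$. The initial count $0$ is above this threshold, so every agent plays $1$, which is optimal. □

### A.6 Proof of Theorem 5

Write $N=2n$, and call the two batches *leaders* and *followers*. Put $\zeta=(\frac34-\alpha)/2$ and $s=\lceil2/\zeta^2\rceil$. The quorum is $b=\lceil(\frac32-4\zeta)n\rceil$.

*The network.* Hide from each follower an independent, uniformly random set of $s$ leaders. We require the following property.

(H) Every set of at least $\zeta n$ leaders meets the hidden sets of all but at most $\zeta n$ followers.

A union bound over sets of leaders and sets of followers shows that (H) fails with probability at most $4^n(1-\zeta)^{s\zeta n}\le(4e^{-2})^n<1$. Fix hidden sets satisfying (H), and delete the corresponding edges.

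*Training the followers.* Give the leaders stepsize $0$, so that they remain uniform, and give the followers stepsize $N$. Since $\tau=1/N$, update (2) sets each follower row to $y=N\Delta$. A follower has no children, so
$$\Delta^i(h)=-1+G\Pr\big(\textstyle\sum_{j\ne i}a^j\ge b\ \big|\ h\big).\tag{14}$$
Say that *level $\ell$ is active* if every follower row that observes at least $\ell$ ones has $y\ge N$. When level $\ell$ is active, the followers who observe at least $\ell$ ones all play $1$ with probability at least $1-Ne^{-N}\ge\frac12$.

Let $\ell_0=\lfloor(1-2\zeta)n\rfloor$. Initially, with probability at least $\frac12$, at least $(n-1)/2$ of the other followers play $1$. Since $\ell_0+(n-1)/2\ge b$, equation (14) gives $\Delta\ge G/2-1\ge1$ in rows that observe at least $\ell_0$ ones. Level $\ell_0$ is therefore active after one iteration.

Now suppose level $\ell$ is active, where $(\frac12-\zeta)n\le\ell\le\ell_0$. Consider a row that observes at least $\ell-1$ ones. With conditional probability $2^{-s}$, all its hidden leaders play $1$. On this event, the number $C$ of leaders playing $1$ is at least $\ell-1+s$. There are two cases.

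- If $C\ge\ell+s$, every follower observes at least $\ell$ ones.
- If $C=\ell-1+s$, then at least $\zeta n$ leaders play $0$. By (H), all but $\zeta n$ followers have such a leader in their hidden set. They observe at least $C-(s-1)=\ell$ ones.

In either case, with probability at least $\frac12$, the other agents contribute at least
$$\ell+(1-\zeta)n-1\ge(\tfrac32-2\zeta)n-1\ge b$$
ones. By (14), $\Delta\ge G2^{-s-1}-1\ge1$, so level $\ell-1$ is active after the next iteration. After at most $n$ iterations, some level $\ell<(\frac12-\zeta)n$ is active.

*Training the leaders.* Freeze the followers and update the leaders once with stepsize $N$. Fix a leader. With probability $1-e^{-\Omega(N)}$, at least $(\frac12-\zeta)n+s$ of the other leaders play $1$. On this event, for either action of the fixed leader, all followers play $1$ except with probability $Ne^{-N}$. The other agents then exceed the quorum, so the leader's action changes the reward by $G-1$.

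The rewards have range $O(N)$, and the total entropy term lies in $[0,1]$. Hence the leader has $\Delta\ge G-2-o(1)\ge1$, and its updated logit is at least $N$. When all leaders play $1$, every follower observes $n-s\ge\ell$ ones. The final policy thus plays the all-one action with probability at least $1-Ne^{-N}$, and its optimality-gap is $O(N^2e^{-N})$. The run uses at most $n+1\le N$ iterations. □
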